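\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{d}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sp}{\mathbb{S}_+}
\newcommand{\Dp}{\mathbb{D}_+}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\Comp}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}

\title[Oracle Complexity of Robust Factor Model Problems]{Oracle Complexity of Robust Factor Model Problems\\ over Generic Convex Balls}
\author{Claude}
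\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The robust factor model problem searches a ball of $n\times n$ covariance matrices for a decomposition into a diagonal part and a common part of least trace. A recent saddle point algorithm accesses the ball only through a linear minimization oracle (LMO) and has error $R\Lip/\sqrt T$ after $T$ iterations, where $R$ bounds a dual solution and $\Lip$ bounds the ball. We prove that this guarantee is optimal up to a constant for $T\le n^2/1300$, even among randomized methods, and already for norm balls with $R=2$. We then bound the complexity without reference to $R$, which can be arbitrarily large. Over general convex balls, an error of $\eta\le 1/200$ times the largest trace in the ball requires $\Omega\big(n^2\log(1+1/(n\eta^2))\big)$ calls for $n\ge4$. A deterministic method, with unrestricted computation between calls, matches this bound up to an additive $O(n\log^* n)$. The complexity is thus determined up to a constant factor whenever also $\eta\le(\log^* n)^{-1/2}$.
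\end{abstract}

\maketitle

\section{Introduction}

A factor model explains the correlations among $n$ observed variables by a few latent ones. It writes their covariance as $\Sigma=L+D$, where the common part $L$ lies in the positive semidefinite (PSD) cone $\Sp$ and the noise part $D$ lies in the cone $\Dp$ of non-negative diagonal matrices. Data provide only an estimate $\Sh$ of $\Sigma$. Robust formulations~\cite{CFZ,KSGM} therefore admit every matrix of a ball
\[
\B\coloneqq\{\Sigma\succeq0:\ \dist(\Sigma,\Sh)\le\varepsilon\},
\]
and, with the trace standing in for the rank, solve
\begin{equation}\label{eq:primal}
J^\star\coloneqq\min\{\Tr L:\ L\in\Sp,\ D\in\Dp,\ L+D\in\B\}.
\end{equation}
Khodakaramzadeh, Shafiee, Gleizer and Mohajerin Esfahani~\cite{KSGM} treat a generic distance function $\dist$, which enters their method only through the linear minimization oracle (LMO)
\[
O(\Lambda)\in\arg\min_{\Sigma\in\B}\ip{\Lambda}{\Sigma},\qquad \Lambda\text{ symmetric}.
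\]
They apply projected subgradient ascent to the dual problem
\begin{equation}\label{eq:dual}
J^\star=\max_{\Lambda\in\F}g(\Lambda),\qquad g(\Lambda)\coloneqq\min_{\Sigma\in\B}\ip{\Lambda}{\Sigma},\qquad \F\coloneqq\{\Lambda\preceq I:\ \Lambda_{ii}\le0\ \text{for all } i\}.
\end{equation}
Suppose that some dual solution satisfies $\fro{\Lambda^\star}\le R$, and that $\fro\Sigma\le\Lip$ on $\B$. With the initial point $0$ and a tuned stepsize, \cite[Proposition~2.3]{KSGM} gives for the averaged iterate
\begin{equation}\label{eq:rate}
0\le J^\star-g(\overline\Lambda_T)\le R\Lip/\sqrt T .
\end{equation}
We ask how far any method with the same oracle can improve on~\eqref{eq:rate}.

For arbitrary Lipschitz convex functions, such a rate is optimal in high dimension~\cite{NY,BGP}. Obozov and Gasnikov~\cite{OG} recently showed that accuracy $\zeta$ in dimension $\nu$ takes on the order of $\nu\log(1+R^2\Lip^2/(\nu\zeta^2))$ subgradients. Neither side of this theory settles~\eqref{eq:primal}. The lower bounds use functions that need not come from a factor model, in which $g$ is homogeneous, has PSD supergradients, and is maximized over the particular set $\F$. The upper bounds depend on $R$, which is unbounded already for $2\times2$ Frobenius balls (Section~\ref{sec:example}). Other related lower bounds concern smooth objectives with an LMO~\cite{GL,Pok}, Dantzig--Wolfe methods for linear programs~\cite{KY}, or matrix--vector products~\cite{DK}.

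The closest upper bound is due to Elbassioni and Makino~\cite{EM}. They solve covering semidefinite programs to relative accuracy $\eta$ with $O(n\log\psi+n/\eta^2)$ oracle calls, where $\psi$ is a condition number. Zhao and Freund~\cite{ZF} analyze related steps for general logarithmically homogeneous barriers.

Our contributions are the following.
\begin{enumerate}[label=(\roman*),itemsep=1mm,leftmargin=8mm]
\item \textbf{Lower bound at all small accuracies.} Let $\tau$ be the largest trace in $\B$, and let $n\ge4$ and $\eta\le1/200$. Over general convex balls, estimating $J^\star$ within $\eta\tau$ takes $\Omega\big(n^2\log(1+1/(n\eta^2))\big)$ calls (Theorem~\ref{thm:main}). This holds for randomized methods, and for instances whose optimal model has a single factor.
\item \textbf{Optimality of the saddle point rate.} For $T\le n^2/1300$, the guarantee~\eqref{eq:rate} can be improved by at most a constant factor. We show this for norm balls with $R=2$, and for metric balls with any $R$ such that $4\le R^2\le\min\{n,T\}$ (Theorem~\ref{thm:rate}).
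\item \textbf{Upper bound without regularity constants.} A deterministic method attains the bound in (i) after an initialization of $O(n\log^*n)$ calls, however large $R$ is (Propositions~\ref{prop:barrier} and~\ref{prop:cut}). The main step is a volume estimate showing that cutting planes started at accuracy $n^{-1/2}$ need only $O(n^2)$ calls per additional bit, with no overhead of order $n^2\log n$.
\end{enumerate}
All bounds count oracle calls only. The lower bounds concern a generic distance known through its LMO. They do not apply to methods designed for a given Frobenius, Kullback--Leibler or Gelbrich ball. The proofs are collected in Appendix~\ref{app}.

\textbf{Notation.} We write $\ip AB=\Tr(A^\top B)$, and $\fro\cdot$ and $\|\cdot\|$ for the Frobenius and spectral norms. For symmetric $A$, we set $|A|=(A^2)^{1/2}$ and let $\Diag(A)$ be its diagonal part. Volumes of sets of symmetric matrices refer to the Frobenius inner product. Logarithms are natural, and $\log^*n$ is the number of applications of $\log$ that bring $n$ to at most $1$. All implied constants are absolute.

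\section{Oracle Complexity and Lower Bounds}

\subsection{Oracle model and main result}

An \emph{instance} consists of a ball $\B$ that is compact and convex and contains both $\Sh$ and a positive definite matrix, together with a fixed selection $O$. The three balls studied in~\cite{KSGM} are of this kind when $\varepsilon>0$.

The identity~\eqref{eq:dual} is \cite[Proposition~2.1]{KSGM}. It holds, with the maximum attained, for every compact convex subset of $\Sp$ that contains a positive definite matrix. Indeed, the residual $\Sigma-L-D$ of the dualized constraint then ranges over a neighborhood of zero.

A \emph{method} receives $n$, $\Sh$, $\varepsilon$ and the parameters of the instance class. It may query $O$ adaptively at arbitrary symmetric matrices, use randomness, and perform any exact computation between calls. We measure errors relative to the largest total variance
\[
\tau\coloneqq\max_{\Sigma\in\B}\Tr\Sigma,\qquad\text{so that}\qquad 0\le J^\star\le\tau .
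\]
Let $\Comp(n,\eta)$ be the least $T$ such that some method, on every instance of size $n$, makes at most $T$ calls and with probability at least $2/3$ returns a number $\widehat J$ with $|\widehat J-J^\star|\le\eta\tau$.

\begin{theorem}[Oracle complexity]\label{thm:main}
There are constants $c,C>0$ such that, for all $n\ge4$ and $0<\eta\le1/200$,
\begin{equation}\label{eq:main}
c\,n^2\log\Big(1+\frac1{n\eta^2}\Big)\ \le\ \Comp(n,\eta)\ \le\ C\,n^2\log\Big(1+\frac1{n\eta^2}\Big)+C\,n\log^*n .
\end{equation}
The lower bound holds even if $\dist$ is a metric and \eqref{eq:primal} has a solution with $L$ of rank one. The upper bound is attained by a deterministic method that returns a feasible pair $(L,D)$ and a matrix $\Lambda\in\F$ with $\Tr L-g(\Lambda)\le\eta\tau$.
\end{theorem}

Within this range of $\eta$, the complexity is therefore $\Theta(n/\eta^2)$ for $n^{-1/2}\le\eta\le(\log^*n)^{-1/2}$, and $\Theta\big(n^2\log(2/(\eta\sqrt n))\big)$ for $\eta\le n^{-1/2}$. For larger $\eta$, the two sides differ by a factor $O(\log^*n)$. A near-optimal primal or dual point yields an estimate of $J^\star$ after at most one more call, so the lower bound also covers these outputs.

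\subsection{Hard instances}

We hide $M$ independent binary searches of depth $k$ in the off-diagonal entries of the dual solution. Nested searches of this kind, and their simulation by guessing letters, come from Braun, Guzm\'an and Pokutta~\cite{BGP}. The task here is to realize them by PSD matrices of bounded trace, at the largest scale that $\F$ permits.

Let $2m+2\le n$. Let $U_1,\dots,U_M\in\{0,\pm1\}^{m\times m}$ be pairwise orthogonal, each with exactly $b$ nonzero entries and at most one in every row and column. Define the $n\times n$ matrices
\[
P_e=\frac12\begin{bmatrix}U_eU_e^\top&0\\0&U_e^\top U_e\end{bmatrix}\oplus0,\qquad
A_e=\frac12\begin{bmatrix}0&U_e\\U_e^\top&0\end{bmatrix}\oplus0,\qquad
E=0_{2m}\oplus\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}\oplus0 .
\]
Then $P_e\in\Dp$, $\Tr P_e=b$, and $0\preceq P_e+aA_e\preceq I$ for $|a|\le1$. We use two designs, each with a scale $\sigma>0$, a center $\Sh$ and an inner radius $\rho$.
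\begin{enumerate}[label=(\Alph*),itemsep=1mm,leftmargin=8mm]
\item \textbf{Sparse design.} Let $m=\lfloor n/2\rfloor-1\ge n/5$, $M\le m^2$ and $b=1$. The $U_e$ are distinct matrix units that fill one cyclic diagonal after another, so each row and column is used at most $\lceil M/m\rceil$ times. We require $\sigma^2\lceil M/m\rceil\le1$ and set $\Sh=3E+I/n$, $\rho=1/(2n)$.
\item \textbf{Symmetric design.} Let $m\ge n/10$ be the largest power of two not exceeding $\lfloor n/2\rfloor-1$, and let $13\le M\le m^2$ and $b=m$. The $U_e$ are distinct Kronecker products of the four matrices
$\left[\begin{smallmatrix}1&0\\0&\pm1\end{smallmatrix}\right]$, $\left[\begin{smallmatrix}0&1\\\pm1&0\end{smallmatrix}\right]$.
We set $\sigma^2=m/(2M)$, $\Sh=I+3\sigma E$, $\rho=\min\{1,\sigma\}/2$.
\end{enumerate}
The first lemma says that a projection of $\F$ contains a cube. In design (A), it prescribes correlations of order $1/\sqrt{\text{degree}}$ along the edges of a graph, a scale familiar from semidefinite bounds for Max-Cut~\cite{CKLMST}.

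\begin{lemma}[Dual completion]\label{lem:cube}
In both designs, for every $y\in[-1,1]^M$ there is $\Lambda(y)\in\F$ with zero diagonal such that
\[
\ip{\Lambda(y)}{A_e}=\sigma y_e\ \text{ for all }e,\qquad \ip{\Lambda(y)}E=1,\qquad \fro{\Lambda(y)}^2\le2+4\sigma^2M/b .
\]
\end{lemma}

For a word $w\in\{\pm1\}^j$ of length $j=|w|\ge0$, define
\[
c_w=\sum_{l=1}^jw_l4^{-l},\qquad f_w(y)=1+\tfrac12 16^{-j}-4^{-j}|y-c_w|\quad(y\in\mathbb R).
\]
We write $w+$ and $w-$ for the two \emph{children} of $w$. A \emph{node} is a pair $(e,w)$ with $e\le M$ and $|w|\le k$. It carries two \emph{atoms}
\begin{equation}\label{eq:atoms}
P_e+aA_e+\sigma\beta E,\qquad a=\pm4^{-|w|},\quad \beta=1+\tfrac12 16^{-|w|}-ac_w .
\end{equation}
The minimum of $ay+\beta$ over the two signs is $f_w(y)$. The empty word has $(a,\beta)=(\pm1,\frac32)$, and all other words have $|a|\le\frac14$ and $0<\beta<\frac32$. In particular, all atoms are PSD.

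\begin{lemma}[Nested tents]\label{lem:tent}
Let $w$ have length $j$, and let $w'$ extend $w$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item $f_w(c_{w'})\ge1+16^{-j}/6$.
\item If $|w'|\ge j+2$, then $f_{w'}(y)>\min\{f_{w+}(y),f_{w-}(y)\}$ for all $y\in\mathbb R$.
\end{enumerate}
\end{lemma}

Let $s=(s_1,\dots,s_M)$ be a list of words of length $k$. The \emph{null instance} for $s$ uses the nodes $(e,w)$ in which $w$ is a prefix of $s_e$. The \emph{planted instance} for $s$ and an index $e^\circ$ uses one more node, namely $(e^\circ,s_{e^\circ})$ with its last letter reversed.

In either case, $\B$ is the convex hull of the atoms of these nodes and of the Frobenius ball $\B_0$ with center $\Sh$ and radius $\rho$. In design (B) we also include $2\Sh-S$ for each of these atoms $S$. The selection $O$ is specified in the proof of Proposition~\ref{prop:hard}.

\begin{lemma}[Values of the hard instances]\label{lem:values}
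Each set $\B$ above lies in $\Sp$ and is the ball of radius $\varepsilon$ around $\Sh\succ0$ for a metric in design {\rm(A)}, and for a norm in design {\rm(B)}. Moreover,
\[
J^\star=\sigma\big(1+\tfrac12 16^{-k}\big)\ \text{ (null)},\qquad J^\star=\sigma\big(1-\tfrac12 16^{-k}\big)\ \text{ (planted)}.
\]
The matrix $L=J^\star E$ is part of a primal solution, and some $\Lambda(y)$ is a dual solution. In design {\rm(A)} we have $\fro\Sigma\le\tau\le5$ on $\B$. In design {\rm(B)} we have $\fro\Sigma\le10\sqrt m$ on $\B$.
\end{lemma}

\begin{proposition}[Indistinguishability]\label{prop:hard}
Fix either design. Every method that makes at most $T<kM/12$ calls satisfies $|\widehat J-J^\star|\ge\sigma16^{-k}/2$ with probability greater than $1/3$ on some null or planted instance.
\end{proposition}

In design (A), a graph of degree $q$ gives $M=mq$ searches at scale $\sigma=q^{-1/2}$. As $\eta$ decreases, we first raise $q$ until the graph is complete bipartite, and then raise $k$. These are the two regimes of~\eqref{eq:main}.

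\subsection{Optimality of the saddle point rate}

Searches of depth one suffice to match~\eqref{eq:rate}.

\begin{theorem}[Optimality of the rate]\label{thm:rate}
Let $1\le T\le n^2/1300$ and $\Lip>0$. Consider either
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item distances induced by norms and $R=2$, or
\item metrics and any $R>0$ with $4\le R^2\le\min\{n,T\}$.
\end{enumerate}
For every method making at most $T$ calls, there is an instance with such a distance, with $\fro\Sigma\le\Lip$ on $\B$ and with a dual solution $\fro{\Lambda^\star}\le R$, on which
\[
|\widehat J-J^\star|\ge\frac{R\Lip}{3300\sqrt T}\qquad\text{with probability greater than }1/3 .
\]
\end{theorem}

\begin{remark}[Range of $T$]
The order $n^2$ cannot be increased. For $T$ beyond the dimension of the space of symmetric matrices, cutting-plane methods have an error that decays geometrically in $T/n^2$; see~\cite{OG}.
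\end{remark}

\section{An Algorithm Without Regularity Constants}

The call $O(-I)$ reveals $\tau$. After rescaling, we assume throughout this section that $\tau=1$ and $n\ge4$. The method has three phases.

\subsection{Initialization}

We first find a matrix in $\B$ with a large determinant. We use the initialization of Kumar and Y{\i}ld{\i}r{\i}m~\cite{KuY}, followed by Khachiyan's iteration~\cite{Kha} with prescribed steps. The textbook analysis of this combination gives $O(n\log\log n)$ calls~\cite{Todd}, so we include a proof of the count that we use.

\begin{lemma}[Initial point]\label{lem:round}
With $O(n\log^*n)$ calls, one can compute a convex combination $\Sigma_0$ of oracle answers such that $\log\det\Sigma_0\ge\max_{\Sigma\in\B}\log\det\Sigma-6n$.
\end{lemma}

\subsection{Barrier steps}

This phase adapts the logarithmic potential technique of~\cite{EM,ZF}. We minimize the potential exactly over the noise matrix $D$, which makes every query feasible for~\eqref{eq:dual}. For $L\succ0$ let
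\[
F_\mu(L)\coloneqq\mu^{-1}\Tr L-\log\det L .
\]
Start from $\Sigma=\Sigma_0$ and run the stages $\gamma=1,\frac12,\frac14,\dots$ in turn. In stage $\gamma$, set $\mu=\gamma/(2n)$ and $\delta=\gamma^2/(40n)$, and compute
\begin{equation}\label{eq:barrier}
\left\{\begin{aligned}
D&=\arg\min\{F_\mu(\Sigma-D):\ D\in\Dp,\ D\prec\Sigma\},\qquad L=\Sigma-D,\\
\Lambda&=I-\mu L^{-1},\qquad S=O(\Lambda).
\end{aligned}\right.
\end{equation}
The stage ends if $\Tr L-\ip\Lambda S\le\gamma$. Otherwise, replace $\Sigma$ by $(\Sigma+\delta S)/(1+\delta)$ and repeat~\eqref{eq:barrier}.

\begin{proposition}[Moderate accuracy]\label{prop:barrier}
Stage $\gamma$ ends after at most $640n/\gamma^2+1$ calls. At its end, $(L,D)$ is feasible for~\eqref{eq:primal}, $\Lambda\in\F$, and $\Tr L-g(\Lambda)\le\gamma$.
\end{proposition}

\subsection{Cutting planes}

Suppose that $\eta<\frac12n^{-1/2}$. Stop the barrier phase after the stage with $\frac12n^{-1/2}<\gamma\le n^{-1/2}$. Let $(L_0,D_0)$ be its output and put $X_0=\mu L_0^{-1}$. We now run the center-of-gravity method of Levin and Newman (see~\cite{NY}) in the variable $X=I-\Lambda$, starting from
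\[
Q_1=\{X\succeq0:\ X_{ii}\ge1\text{ for all }i,\ \ip{X_0^{-1}}X\le5n\}.
\]
For $t=1,\dots,T$, let
\begin{equation}\label{eq:cut}
X_t=\text{centroid of }Q_t,\qquad S_t=O(I-X_t),\qquad Q_{t+1}=\{X\in Q_t:\ \ip{X-X_t}{S_t}\le0\}.
\end{equation}
Let $\B'\subseteq\B$ be the convex hull of the answers from all three phases. Return a solution $(L,D)$ of~\eqref{eq:primal} over $\B'$, and the matrix $\Lambda=I-X_t$ with the largest value of $g$.

\begin{proposition}[High accuracy]\label{prop:cut}
There is a constant $C_0$ such that, if $\eta<\frac12n^{-1/2}$ and $T\ge C_0n^2\log(1/(n\eta^2))$, then the output of~\eqref{eq:cut} satisfies $\Tr L-g(\Lambda)\le\eta$.
\end{proposition}

\begin{remark}[Source of the saving]
The usual analysis compares $Q_t$ with a set of points that are nearly optimal against every matrix in $\B$. We need only the points that survive the $T$ cuts actually made. We bound their volume by the Khatri--\v{S}id\'ak inequality, a device that goes back to Gluskin~\cite{Glu}. The barrier point supplies a change of coordinates in which a dual solution has trace at most $2n$, regardless of $R$. Exact centroids are costly, and we make no claim about the running time of this phase.
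\end{remark}

\section{Analytical Example}\label{sec:example}

The dependence on $R$ affects the iterates of~\cite{KSGM}, and not just their analysis. Let $0<\theta\le1/2$, and take the Frobenius ball with
\[
\Sh=uu^\top,\qquad u=(1,\theta)^\top,\qquad\varepsilon=\theta^2/3 .
\]
On this ball, $\fro\Sigma\le\tau\le2$. For $x=(1,-1/\theta)^\top$, the matrix $I-xx^\top$ lies in $\F$ and has eigenvalues $1$ and $-\theta^{-2}$. Since $x\perp u$, we get $J^\star\ge1-\varepsilon\sqrt2\,\theta^{-2}>1/2$. On the other hand, every $\Lambda\in\F$ satisfies
\[
g(\Lambda)\le\ip\Lambda\Sh\le2\theta\Lambda_{12}\le\sqrt2\,\theta\fro\Lambda .
\]
Hence $J^\star-g(\Lambda)\le1/4$ forces $\fro\Lambda\ge1/(6\theta)$.

Start the algorithm of~\cite{KSGM} at $0$, with the stepsizes $1/\sqrt t$ used in that paper's experiments. Projection onto $\F\ni0$ does not increase the norm, so the first $T$ iterates and their averages have norm at most $4\sqrt T$. An error of $1/4$ thus takes at least $1/(1728\,\varepsilon)$ iterations, which is unbounded as $\varepsilon\to0$. The proofs of Lemma~\ref{lem:round} and Proposition~\ref{prop:barrier} apply unchanged to $n=2$, and they give this error after a number of calls that is independent of $\varepsilon$.

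\section{Conclusion and Future Direction}

For a generic distance, the guarantee of the saddle point algorithm is optimal in terms of its own constants over a horizon of order $n^2$. In terms of dimension and relative accuracy, the number of LMO calls has order $n^2\log(1+1/(n\eta^2))$, up to an additive $O(n\log^*n)$. We have not determined whether this last term is necessary. It matters only for $\eta>(\log^*n)^{-1/2}$. We also leave open whether the lower bound of Theorem~\ref{thm:main}, like that of Theorem~\ref{thm:rate}, holds when $\dist$ is required to be a norm.

\appendix
\section{Technical Proofs}\label{app}

\noindent\emph{Proof of Lemma~\ref{lem:cube}.}
Let $Y=(\sigma/b)\sum_ey_eU_e$. Then $\ip Y{U_e}=\sigma y_e$ and $\fro Y^2\le\sigma^2M/b$. All rows and columns of $Y$ have Euclidean norm at most one. In design (A) this follows from $\sigma^2\lceil M/m\rceil\le1$, and in design (B) from $\fro Y^2\le1/2$. Put
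\[
W=\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix},\qquad
\Lambda(y)=\big(W-|W|+\Diag|W|\big)\oplus\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus0 .
\]
The diagonal of $\Lambda(y)$ vanishes, and $\ip{\Lambda(y)}E=1$. Since $|W|_{ii}^2\le(W^2)_{ii}\le1$, the first block of $I-\Lambda(y)$ satisfies
\[
(|W|-W)+(I-\Diag|W|)\succeq0 .
\]
The other blocks are PSD as well, so $\Lambda(y)\in\F$. The matrix $|W|=(YY^\top)^{1/2}\oplus(Y^\top Y)^{1/2}$ is block diagonal. Hence $\ip{\Lambda(y)}{A_e}=\ip Y{U_e}=\sigma y_e$ and $\fro{\Lambda(y)}^2\le2\fro W^2+2=4\fro Y^2+2$. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:tent}.}
We have $|c_{w'}-c_w|\le4^{-j}/3$, which gives (i). For (ii), let $r=4^{-j-1}$, so that $c_{w\pm}=c_w\pm r$. Then
\begin{equation}\label{eq:children}
\min\{f_{w+}(y),f_{w-}(y)\}=1-\tfrac12r^2-r|y-c_w| .
\end{equation}
The slope of $f_{w'}$ is at most $r/4$ in absolute value, and $|c_{w'}-c_w|\le4r/3$. Therefore $f_{w'}(y)\ge1-\frac13r^2-\frac r4|y-c_w|$, which exceeds~\eqref{eq:children}. \qed

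\medskip
\noindent\emph{Proof of Lemma~\ref{lem:values}.}
The atoms and $\B_0$ lie in $\Sp$. So do the reflected atoms in design (B), because each atom is dominated by $I+\frac32\sigma E\preceq\Sh$.

Let $p$ be the gauge of $\B-\Sh$, and let $\Delta$ be the Frobenius diameter of $\B$. In design (B), the set $\B-\Sh$ is symmetric, so $\varepsilon p$ is the required norm. In design (A), the function
\[
\dist(\Sigma,\Sigma')=\varepsilon\max\big\{|p(\Sigma-\Sh)-p(\Sigma'-\Sh)|,\ \fro{\Sigma-\Sigma'}/\Delta\big\}
\]
is a metric. Since $p\ge\fro\cdot/\Delta$, it satisfies $\dist(\Sigma,\Sh)=\varepsilon p(\Sigma-\Sh)$, so its ball is $\B$.

In design (A), we have $\sigma\le1$, the atoms have trace at most $5/2$, and the trace on $\B_0$ is at most $4+\sqrt n\rho\le5$. In design (B), we have $\sigma\le\sqrt{m/26}$, the atoms have norm at most $\sqrt m+\frac32\sigma\le2\sqrt m$, and $\fro\Sh\le\sqrt{10m}+3\sigma\le4\sqrt m$. This gives the stated bounds on $\B$.

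\emph{Upper bounds on $J^\star$.} In a null instance, the two atoms of $(1,s_1)$ have average $P_1+\sigma(1+\frac1216^{-k})E$. In a planted instance, let $w$ be the prefix of $s_{e^\circ}$ of length $k-1$, and let $r=4^{-k}$. The atom of $(e^\circ,w+)$ with $a=r$ and the atom of $(e^\circ,w-)$ with $a=-r$ have average $P_{e^\circ}+\sigma(1-\frac12r^2)E$. Each average is a feasible sum $D+L$, where $L$ is a multiple of $E$ whose trace is the claimed value.

\emph{Lower bounds on $J^\star$.} By Lemma~\ref{lem:cube}, the minimum of $\ip{\Lambda(y)}\cdot$ over the atoms of $(e,v)$ is $\sigma f_v(y_e)$. In a null instance, take $y_e=c_{s_e}$. Then $f_{s_e}(y_e)=1+\frac1216^{-k}$, and proper prefixes give larger values by Lemma~\ref{lem:tent}(i). In a planted instance, change $y_{e^\circ}$ to $c_w$. Both children of $w$ then give $1-\frac1216^{-k}$, while $w$ and its prefixes give at least $1$.

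It remains to see that $\ip{\Lambda(y)}\cdot\ge2\sigma$ on the other generators of $\B$. In design (A), $I-\Lambda(y)$ is a correlation matrix, so $\fro{\Lambda(y)}\le n$ and the value on $\B_0$ is at least $3-n\rho=5/2$. In design (B), $\fro{\Lambda(y)}\le2$, so the value on $\B_0$ is at least $3\sigma-2\rho\ge2\sigma$. On a reflected atom it equals $6\sigma-\sigma(ay_e+\beta)\ge\frac72\sigma$. Thus $g(\Lambda(y))$ equals the claimed value, and weak duality completes the proof. \qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:hard}.}
\emph{The oracle.} For a query $\Lambda$, the \emph{score} of a node is the minimum of $\ip\Lambda\cdot$ over its two atoms. Order all nodes by increasing score, then by increasing length, and then by a fixed rule. This order does not depend on the instance.

A \emph{node query} returns the first node that the instance uses. We define $O(\Lambda)$ by comparing the better atom of this node with a minimizer over $\B_0$. In design (B), we also compare with the best reflected atom, which a node query at $-\Lambda$ provides. All remaining ties are broken by fixed rules. Hence $T$ calls can be answered with at most $2T$ node queries.

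The order has the following property.
\begin{itemize}[leftmargin=8mm]
\item[$(*)$] If $w'$ extends $w$ by at least two letters, then $(e,w')$ is preceded by one of $(e,\emptyset)$, $(e,w+)$ and $(e,w-)$.
\end{itemize}
To see this, let $z=\sigma\ip\Lambda E$. The atom~\eqref{eq:atoms} has value $\ip\Lambda{P_e}+a\ip\Lambda{A_e}+\beta z$. If $z\le0$, then $(e,\emptyset)$ has the least score among the nodes with index $e$, because it has the largest $|a|$ and the largest $\beta$. It is also the shortest. If $z>0$, the score of $(e,v)$ is $\ip\Lambda{P_e}+zf_v(\ip\Lambda{A_e}/z)$, and Lemma~\ref{lem:tent}(ii) applies.

\emph{Simulation.} Draw all letters of $s$ independently and uniformly, and run the method on the null instance. We answer node queries while keeping a revealed prefix $p_e$ of each $s_e$, initially empty. Call $(e,w)$ \emph{known} if $w$ is a prefix of $p_e$. Call it \emph{open} if $|p_e|<k$ and $w$ is a child of $p_e$.

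To answer a node query, select the first node among the known and open ones. If it is known, return it. If it is open, reveal the next letter of the corresponding word. If this letter matches the selected node, return the node, and otherwise select again.

At each selection, every node of the null instance is known, is open, or extends its $p_e$ by at least two letters. By $(*)$, no such node precedes the selected one, so the answers are correct. The same trichotomy holds for the additional node of the planted instance for $(s,e^\circ)$, as long as $|p_{e^\circ}|<k$. Consequently, if $s_{e^\circ}$ is not fully revealed at the end, the method with the same random seed has the same run on both instances.

\emph{Counting.} Given the past, each newly revealed letter is uniform, so it ends the current node query with probability $1/2$. The expected number of revealed letters is thus at most $4T$, and the expected number of fully revealed words is at most $4T/k$.

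Draw $e^\circ$ uniformly and independently. The two runs agree with probability at least $1-4T/(kM)>2/3$. When they agree, Lemma~\ref{lem:values} shows that the common output has error at least $\sigma16^{-k}/2$ on one of the two instances. So this error has probability greater than $1/3$ under the null or the planted distribution, and hence on some fixed instance. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:rate}.}
Take $k=1$ and $M=13T\le n^2/100\le m^2$. Proposition~\ref{prop:hard} gives an error of at least $\sigma/32$.

For (i), use design (B). Lemmas~\ref{lem:cube} and~\ref{lem:values} allow $R=2$ and $\Lip=10\sqrt m$, and then $\sigma/32=R\Lip/(640\sqrt{26T})$.

For (ii), use design (A) with $\sigma^2=R^2/(8M)$. This is admissible, since $R^2\lceil M/m\rceil\le nM/m+T\le6M$. The dual solution has squared norm at most $2+R^2/2\le R^2$. We may take $\Lip=5$, and then $\sigma/32=R\Lip/(160\sqrt{104T})$.

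Both errors exceed $R\Lip/(3300\sqrt T)$. Multiplying $\B$ and $\Sh$ by a constant scales $J^\star$ and $\Lip$ alike and preserves the dual solutions. This gives every value of $\Lip$. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:round}.}
\emph{First $n$ calls.} For $j=1,\dots,n$, choose a unit vector $w_j\perp u_1,\dots,u_{j-1}$ and set
\[
S_j=O(-w_jw_j^\top),\qquad h_j=w_j^\top S_jw_j>0,\qquad u_j=S_jw_j/\sqrt{h_j}.
\]
By the Cauchy--Schwarz inequality, $u_ju_j^\top\preceq S_j$. Let $U$ and $W$ have columns $u_j$ and $w_j$. The matrix $W^\top U$ is triangular with diagonal entries $\sqrt{h_j}$. For $\Sigma\in\B$, Hadamard's inequality gives $\det(W^\top\Sigma W)\le\prod_jh_j=\det(W^\top U)^2$. Thus $\det\Sigma\le\det(UU^\top)\le n^n\det A$, where $A=\frac1n\sum_jS_j\in\B$.

\emph{Epochs.} An epoch starts from a positive definite $A_0\in\B$, performs the $8n$ steps
\[
A_{t+1}=A_t+V_t,\qquad V_t=\tfrac1nO(-A_t^{-1}),
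\]
and returns $A_{8n}/9\in\B$. The first epoch starts from $A$, and each later one from the previous output.

These steps commute with congruence transformations. In the analysis we may therefore assume that $I$ maximizes the determinant over $\B$; the normalization $\tau=1$ is not used here. First-order optimality gives $\Tr\Sigma\le n$ on $\B$. Let $v(A)=\frac1n\Tr A^{-1}$. The first matrix $A$ has determinant at least $n^{-n}$ and eigenvalues at most $n$, so $v(A)\le n^{2n}$.

We claim that an epoch satisfies $v(A_{8n})\le2p$, where $p=\max\{10,\log v(A_0)\}$. Suppose not. Put $\theta=p^{-2}$ and
\[
b_t=\ip{A_t^{-1}}{V_t},\qquad q_t=\ip{(A_t+\theta I)^{-1}}{V_t},\qquad z_t=\ip{A_t^{-2}}{V_t}.
\]
Since $I\in\B$ and $v(A_t)$ is non-increasing, we have $b_t\ge v(A_t)>2p$ for all $t<8n$.

A step with $q_t>p$ increases $\log\det(A_t+\theta I)$ by at least $\log(1+q_t)>\log p$. This quantity is non-decreasing and at least $-2n\log p$. As $\Tr A_t\le9n$, it is at most $n\log10\le n\log p$. There are thus fewer than $3n$ such steps.

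In a step with $q_t\le p$, the Cauchy--Schwarz inequality gives
\[
\frac{b_t^2}4\le(b_t-q_t)^2=\ip{\theta A_t^{-1}(A_t+\theta I)^{-1}}{V_t}^2\le z_t\,\ip{\theta^2(A_t+\theta I)^{-2}}{V_t}\le z_t\,\theta q_t\le\frac{z_t}p .
\]
The matrix $B=A_t^{-1/2}V_tA_t^{-1/2}$ satisfies $0\preceq B\preceq b_tI$, so $(I+B)^{-1}\preceq I-B/(1+b_t)$. Hence $\Tr A_t^{-1}$ decreases by at least
\[
\frac{z_t}{1+b_t}\ge\frac{pb_t^2}{4(1+b_t)}\ge\frac{p\,v(A_t)}5 ,
\]
and $\log v(A_t)$ decreases by at least $p/(5n)$. It starts at no more than $p$ and stays positive, so there are fewer than $5n$ such steps. The total is less than $8n$, a contradiction.

An epoch therefore maps $v$ to at most $\phi(v)=18\max\{10,\log v\}$. We have $\phi(v)=180$ for $v\le e^{10}$, $\phi(v)\le v/2$ for $v>e^{10}$, and $\phi(\phi(v))\le\log v$ for large $v$. So a number $O(\log^*n)$ of epochs, depending only on $n$, produces $\Sigma_0$ with $v(\Sigma_0)\le180$. By the inequality of arithmetic and geometric means, $\log\det\Sigma_0\ge-n\log180\ge-6n$. \qed

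\medskip
\noindent\emph{Proof of Proposition~\ref{prop:barrier}.}
All iterates $\Sigma$ are positive definite and lie in $\B$. The minimum in~\eqref{eq:barrier} is attained, since its domain is bounded and $F_\mu$ tends to infinity at singular matrices. Increasing $D_{ii}$ is a feasible direction, so $(L^{-1})_{ii}\ge1/\mu$. This shows that $\Lambda\in\F$.

\emph{Progress per step.} Suppose that the stage does not end. Put $h=\gamma/20=\delta/\mu$ and $\Delta=\Tr S-\Tr L\in[-1,1]$. Then
\[
\mu\ip{L^{-1}}S=\Tr S-\ip\Lambda S>\Delta+\gamma .
\]
At the next iterate, the noise matrix $D/(1+\delta)$ is feasible and gives $L^+=(L+\delta S)/(1+\delta)$. We use $\det(I+B)\ge1+\Tr B$ for $B\succeq0$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, to obtain
\begin{align*}
F_\mu(L^+)-F_\mu(L)&\le\frac{h\Delta}{1+\delta}+n\log(1+\delta)-\log\big(1+h(\Delta+\gamma)\big)\\
&\le h\Delta+h\delta+\frac{h\gamma}2-h(\Delta+\gamma)+4h^2\ \le\ -\frac{h\gamma}2+5h^2=-\frac{\gamma^2}{80}.
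\end{align*}
Minimizing over $D$ can only lower the potential further.

\emph{Total decrease.} Let $L'=\Sigma'-D'\succ0$, with $\Sigma'\in\B$ and $D'\in\Dp$. It suffices to show that each stage starts at a potential of at most $F_\mu(L')+8n$. In the first stage, Lemma~\ref{lem:round} and $\det L'\le\det\Sigma'$ give
\[
F_\mu(\Sigma_0)-F_\mu(L')\le2n+\log\det\Sigma'-\log\det\Sigma_0\le8n .
\]
Now let a stage with parameters $\gamma,\mu$ end at $(L,\Lambda)$. Since $\ip\Lambda{D'}\le0$,
\[
\Tr L'-\mu\ip{L^{-1}}{L'}=\ip\Lambda{L'}\ge g(\Lambda)\ge\Tr L-2n\mu .
\]
As $2x\ge\log x$ for $x>0$, it follows that
\[
F_{\mu/2}(L')-F_{\mu/2}(L)\ge2\Tr(L^{-1}L')-\log\det(L^{-1}L')-4n\ge-4n .
\]
The next stage starts at a potential of at most $F_{\mu/2}(L)$, which proves the claim. \qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:cut}.}
Let $\nu=n(n+1)/2$. We use four standard facts.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
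\item A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume~\cite{Gru}.
\item For a centered Gaussian vector $H$, a closed symmetric convex set $K$ and a slab $K'=\{x:|\ip xa|\le r\}$, we have $\mathbb P(H\in K\cap K')\ge\mathbb P(H\in K)\,\mathbb P(H\in K')$~\cite{Khatri,Sidak}.
\item An $n\times n$ matrix $G$ with independent standard normal entries satisfies $\mathbb E\|G\|\le2\sqrt n$~\cite{DS}.
\item For $X\succ0$, the map $Z\mapsto X^{1/2}ZX^{1/2}$ multiplies volumes by $(\det X)^{(n+1)/2}$. Moreover, $\int_{\Sp}\mathrm e^{-\Tr Z}\,dZ=(2\pi)^{n(n-1)/4}\prod_{i=1}^n\Gamma(\frac{i+1}2)$. See \cite[Section~2.1]{Mui}, converted to the Frobenius volume.
\end{enumerate}

\emph{Initial volume.} Since $\Gamma(\frac{i+1}2)\le n^{i/2}$, the integral in (d) is at most $(2\pi n)^{\nu/2}$. Hence
\[
\vol\{Z\succeq0:\Tr Z\le5n\}\le \mathrm e^{5n^2}\int_{\Sp}\mathrm e^{-n\Tr Z}\,dZ\le(C_1/\sqrt n)^\nu,\qquad C_1=\mathrm e^{10}\sqrt{2\pi}.
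\]
With $\omega=(\det X_0)^{(n+1)/2}$, we get $\vol Q_1\le\omega(C_1/\sqrt n)^\nu$. The set $Q_1$ contains $2X_0$ in its interior, so all $Q_t$ are convex bodies, and $I-X_t\in\F$.

\emph{A reference point.} The set $\B'$ contains $\Sigma_0\succ0$ and $L_0+D_0$. Let $J'=\Tr L$ be the optimal value over $\B'$, and let $I-X^\star$ be a dual solution for $\B'$. Proposition~\ref{prop:barrier} and weak duality give
\[
\Tr L_0-\gamma\le g(I-X_0)\le J'\le\Tr L_0 .
\]
Since $\ip{I-X^\star}{L_0}\ge\ip{I-X^\star}{L_0+D_0}\ge J'$, we have $\ip{X^\star}{L_0}\le\gamma$. Equivalently, $\ip{X_0^{-1}}{X^\star}\le2n$. Define
\[
\theta=\frac{\eta}{4\gamma}<\frac14,\qquad\kappa=\frac\eta8,\qquad X'=(1-\theta)X^\star+\theta X_0,\qquad\overline X=(1+\kappa)X' .
\]
Then $X'_{ii}\ge1$, $\ip{X_0^{-1}}{X'}\le2n$ and $\overline X\succeq\theta X_0$. For every $S\in\B'$,
\begin{equation}\label{eq:ref}
\ip{I-X'}S\ge J'-\eta/4,\qquad\text{and hence}\qquad0\le\ip{X'}S\le5/4 .
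\end{equation}

\emph{Points that survive.} Suppose, for a contradiction, that $g(I-X_t)<J'-\eta$ for all $t\le T$. No answer $S_t$ is zero, since that would give $J'=0=g(I-X_t)$. By (a),
\begin{equation}\label{eq:volup}
\vol Q_{T+1}\le(1-1/\mathrm e)^T\,\omega\,(C_1/\sqrt n)^\nu .
\end{equation}
Let $\mathcal S$ consist of $S_1,\dots,S_T$ and the $n$ diagonal matrix units, and write $\widetilde S=\overline X^{1/2}S\overline X^{1/2}$. Define
\[
K=\big\{H\text{ symmetric}:\ \|H\|\le1,\ \ |\ip H{\widetilde S}|\le\tfrac\kappa2\fro{\widetilde S}\ \text{ for all }S\in\mathcal S\big\}.
\]
Let $H\in K$ and $X=\overline X^{1/2}(I+H)\overline X^{1/2}$. We show that $X\in Q_{T+1}$.

First, $0\preceq X\preceq2\overline X$, so $\ip{X_0^{-1}}X\le4(1+\kappa)n\le5n$. Next, each $S\in\mathcal S$ is PSD, so $\fro{\widetilde S}\le\Tr\widetilde S=\ip{\overline X}S$. Thus $|\ip{X-\overline X}S|\le\frac\kappa2\ip{\overline X}S$, which implies
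\[
\ip{X'}S\le\ip XS\le(1+2\kappa)\ip{X'}S .
\]
The left inequality gives $X_{ii}\ge1$, so $X\in Q_1$. The right inequality and~\eqref{eq:ref} give
\[
\ip{I-X}{S_t}\ge J'-\frac\eta4-\frac{5\eta}{16}>J'-\eta>\ip{I-X_t}{S_t}.
\]
So $X$ survives every cut. By (d), $\vol Q_{T+1}\ge\omega\,\theta^\nu\vol K$.

\emph{Volume of $K$.} Let $H=s(G+G^\top)/2$, with $G$ as in (c) and $s=\kappa/6=\eta/48$. This is an isotropic Gaussian vector in the space of symmetric matrices, with variance $s^2$ in each direction and density at most $s^{-\nu}$. By (c) and Markov's inequality, $\mathbb P(\|H\|\le1)\ge1/2$. Each slab in the definition of $K$ has a half-width of three standard deviations, and thus probability at least $0.99$. Applying (b) once for each slab yields $\vol K\ge\frac12\,0.99^{T+n}s^\nu$.

We compare this with~\eqref{eq:volup}. Since $\gamma\le n^{-1/2}$, we have $s\theta\sqrt n\ge n\eta^2/192$. Also $0.99/(1-1/\mathrm e)>3/2$. Therefore
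\[
(3/2)^T\le2\cdot0.99^{-n}\Big(\frac{192\,C_1}{n\eta^2}\Big)^\nu .
\]
As $1/(n\eta^2)>4$, this fails for $T\ge C_0n^2\log(1/(n\eta^2))$ when $C_0$ is large enough. Hence some $t$ satisfies $g(I-X_t)\ge\Tr L-\eta$. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}.}
\emph{Lower bound.} Use design (A) with
\[
x=\frac1{200\eta}\ge1,\qquad q=\min\{m,\lfloor x^2\rfloor\},\qquad M=mq,\qquad\sigma=q^{-1/2},\qquad k=1+\Big\lfloor\log_{16}\frac x{\sqrt q}\Big\rfloor .
\]
Then $16^{k-1}\sqrt q\le x$, and so $\eta\tau\le1/(40x)\le\frac25\sigma16^{-k}$. Proposition~\ref{prop:hard} gives $\Comp(n,\eta)\ge kmq/12$.

If $x^2<m$, this is at least $mx^2/24=\Omega(n/\eta^2)$, and $n/\eta^2\ge n^2\log(1+1/(n\eta^2))$. If $x^2\ge m$, it equals $km^2/12=\Omega(kn^2)$. In that case $1/(n\eta^2)\le200^2\cdot256^k$, so $\log(1+1/(n\eta^2))=O(k)$. The statements about the metric and the rank follow from Lemma~\ref{lem:values}.

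\emph{Upper bound.} The initialization takes $O(n\log^*n)$ calls by Lemma~\ref{lem:round}. If $\eta\ge\frac12n^{-1/2}$, run the barrier phase through the first stage with $\gamma\le\eta$. Summing the bounds of Proposition~\ref{prop:barrier} gives $O(n/\eta^2)$ calls, which is $O\big(n^2\log(1+1/(n\eta^2))\big)$ because $1/(n\eta^2)\le4$. If $\eta<\frac12n^{-1/2}$, the barrier phase takes $O(n^2)$ calls, and Proposition~\ref{prop:cut} completes the proof. \qed

\end{document}
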